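# THE MINIMAX RATE FOR THE MODAL BALL OF A GAUSSIAN-DOMINATED DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A distribution of curves has no Lebesgue density to maximize, but Chernoff's notion of the mode with respect to a kernel [2] still applies to it. Let $H$ be a separable Hilbert space and $B_x$ the closed ball with center $x$ and fixed radius $a$. The mode of $F$ with respect to the ball is the point $\tilde x$ which maximizes $F(B_x)$. The naive estimator $\hat x$ maximizes $F_n(B_x)$, where $F_n$ is the empirical distribution of $n$ independent observations. On the line Chernoff found that

$$\hat x-\tilde x=O_p(n^{-1/3}). \tag{1.1}$$

In [7] Kim and Pollard gave a general theory of this rate in fixed dimension. For the related maximum score problem in growing dimension $d$, Mukherjee, Banerjee and Ritov [10] proved a minimax lower bound of order $(d/n)^{1/3}$, which the maximum score estimator attains up to a logarithm. These results do not cover infinite dimension. There, Gasser, Hall and Presnell [5] have studied the estimation of modes and Schmidt [11] the existence of most probable balls, but we know of no published minimax rate for $\tilde x$.

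This paper determines how far (1.1) can be carried, by any estimator, for distributions dominated by a Gaussian law. Let $G$ be a centered Gaussian law on $H$ whose covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. In finite dimension we continue the sequence with zeros. We assume throughout that

$$\sum_j\lambda_j^2=1,\qquad \sum_{j\ge6}\lambda_j^2\ge\eta,\qquad \eta\le G(B_0)\le1-\eta,\qquad n\lambda_1\ge1. \tag{1.2}$$

The first condition fixes the unit of length. The next two hold for some $\eta>0$ whenever $\dim H\ge6$. Let $\mathcal F$ be the class of distributions $F\le2G$ which have a point $\tilde x$ with

$$F(B_{\tilde x})-F(B_x)\ge\kappa\min(|x-\tilde x|^2,1)\qquad\text{for all }x. \tag{1.3}$$

This replaces Chernoff's negative second derivative. The constant $\kappa$ is any number in $(0,\kappa_0]$, where $\kappa_0$ depends only on $\eta$. Define

$$m=\max\{j:n\lambda_j\ge j\},\qquad \rho^2=n^{-2/3}\sum_{j\le m}\Big(\frac{\lambda_j}{j}\Big)^{1/3}, \tag{1.4}$$

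$$\mu=\Big(\frac1n\sum_{j>m}\lambda_j\Big)^{1/2},\qquad R^2=\rho^2+\mu. \tag{1.5}$$

We prove that *the minimax rate in probability for $\tilde x$ over $\mathcal F$ is $\rho$*. The constants depend only on $\eta$ and $\kappa$, and no regularity of the eigenvalues is required. The rate is attained by the naive estimator confined to the span of the first $m$ eigenvectors. The unrestricted naive estimator has worst-case rate $R$, provided $R$ is below a constant.

Consequently, for fixed $G$ and $a$, some estimator satisfies (1.1) uniformly over $\mathcal F$ if and only if

$$\sum_j(\lambda_j/j)^{1/3}<\infty. \tag{1.6}$$

Wiener measure on $L^2[0,1]$ just fails this test. Its minimax rate is $n^{-1/3}(\log n)^{1/2}$.

The main result is the lower bound of section 4. The usual way to move a maximizer is to perturb the distribution near the boundary of the optimal set, as in [8] and [10]. Applied at one scale, this gives only the largest dyadic block of the sum (1.4). To obtain the whole sum we perturb at all scales at once, and correct the fine perturbations so that they do not reveal the coarse coordinates of the mode. Section 2 contains preliminaries and section 3 the upper bounds.

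## 2. The Gaussian measure of balls

The letters $c,C$ denote positive constants depending only on $\eta$, and in sections 3 and 5 also on $\kappa$. Coordinates refer to the eigenvectors, $H_N$ is the span of the first $N$ of them, and $\|v\|^2=\sum\lambda_jv_j^2$. Suprema over centers are universally measurable, and estimators are assumed measurable.

Each term of $\rho^2$ is at least $1/n$. Also $j\lambda_j^2\le1$, so that $m\le n^{2/3}$. Hence

$$m/n\le\rho^2\le2n^{-1/3},\qquad \lambda_{m+1}\le2\rho^2. \tag{2.1}$$

Put $\sigma_k^2=\lambda_{2^k}$ and $w_k=(2^k\sigma_k/n)^{2/3}$. Since the terms of (1.4) decrease,

$$\rho^2\le\sum_{2^k\le m}w_k\le2\rho^2. \tag{2.2}$$

Let $X$ have law $G$. Write $U=|X|^2-a^2$, and let $Y$ be the projection of $X$ on the odd-numbered coordinates. Sharper versions of the density bound below are in [6].

**LEMMA 1.** *The density of $|X-x|^2$, its conditional density given a linear functional $\langle X,v\rangle$, and the conditional density $f(u|Y)$ of $U$ are bounded by $C$. There are a constant $c_0>0$ and an event $\Omega_0$, determined by $|Y|$, such that $G(\Omega_0)\ge c$ and $f(u|Y)\ge c_0$ on $\Omega_0$ for $|u|\le c_0$.*

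PROOF. We have

$$Ee^{it|X-x|^2}=\prod_j(1-2it\lambda_j)^{-1/2}\exp\frac{itx_j^2}{1-2it\lambda_j}. \tag{2.3}$$

The exponential factor is the characteristic function of a Poisson sum, of rate $x_j^2/(2\lambda_j)$, of exponential variables with mean $2\lambda_j$.

For a Gaussian vector with any mean and ordered eigenvalues $\lambda_j'$, the corresponding modulus is thus at most $\prod(1+4t^2\lambda_j'^2)^{-1/4}$. If $\sum_{j\ge3}\lambda_j'^2\ge\eta/2$, then keeping the terms of degree zero and six in the product bounds this by $(1+ct^6)^{-1/4}$. Fourier inversion gives a density which is bounded by $C$ and Hölder continuous of order $1/2$ with constant $C$. The eigenvalue condition holds for $X$ and for its even part. It also holds for $X$ given one linear functional, since then $\lambda_j'\ge\lambda_{j+1}$ by interlacing.

Gaussian measures are log-concave, so $\log P\{|X|\le t\}$ is concave and increasing. Hence $\log P\{U\le u\}$ is concave. Since $\operatorname{Var}U=2$, Chebyshev's inequality and (1.2) give $|EU|\le C$ and $P\{U\le C\}\ge1-\eta/2$. Comparing the derivative at $0$ with the chord from $0$ to $C$, we get $Ef(0|Y)\ge c$. As $f\le C$, the event $\Omega_0=\{f(0|Y)\ge c/2\}$ has probability bounded below. Hölder continuity completes the proof. ∎

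For $z=(x,t)\in H\times\mathbb R$ define

$$V_z=U-2\langle X,x\rangle+t,\qquad B_z=\{V_z\le0\},\qquad \Delta(z,z')=\|x-x'\|+|t-t'|.$$

We identify $x$ with $(x,|x|^2)$, which agrees with the earlier meaning of $B_x$.

**LEMMA 2.** *For $\gamma,\delta>0$,*

$$E\exp\{-|V_z|/\gamma+\langle X,v\rangle\}\le C\gamma\exp(\|v\|^2/2), \tag{2.4}$$

$$G(B_z\triangle B_{z'})\le C\Delta(z,z'), \tag{2.5}$$

$$G\{|V_z|\le\delta,\ |V_{z'}-V_z|\le\delta\}\le C\delta^2/\Delta(z,z'), \tag{2.6}$$

$$|G(B_x)-G(B_y)|\le C\sum_j|x_j^2-y_j^2|. \tag{2.7}$$

*If $y$ and $v$ have disjoint coordinate supports and $|y|\le c$, then*

$$G(B_y)-G(B_{y+v})\ge c\min(|v|^2,1). \tag{2.8}$$

PROOF. Tilting by $e^{\langle X,v\rangle}$ translates $X$, so (2.4) follows from lemma 1. The indicator of $B_z\triangle B_{z'}$ is at most
$$\exp\{1-|V_z|/\Delta+2|\langle X,x-x'\rangle|/\Delta\},$$
so (2.4) gives (2.5). The variable $V_{z'}-V_z$ is normal with mean $t'-t$ and standard deviation $2\|x-x'\|$. It lies in $[-\delta,\delta]$ with probability at most $C\delta/\Delta$, and conditioning on it gives (2.6).

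By (2.3), increasing each $x_j^2$ by $v_j^2$ adds to $|X-x|^2$, in distribution, an independent variable $W_v\ge0$ with mean $|v|^2$ and variance at most $4|v|^2$. Comparing both $x$ and $y$ with the vector of coordinates $\min(|x_j|,|y_j|)$ gives (2.7).

The left side of (2.8) is $P\{-W_y-W_v<U\le-W_y\}$. The density of $U$ is bounded below on $[-c_0,c_0]$, and $P\{W_y\le c_0/2\}\ge1/2$ for small $|y|$. So this probability is at least $cE\min(W_v,1)$. By the Cauchy–Schwarz inequality,

$$E\min(W_v,1)\ge\frac{(EW_v)^2}{EW_v+EW_v^2}\ge\frac{|v|^2}{5+|v|^2}.\qquad∎$$

In particular $G\in\mathcal F$, with mode $0$, if $\kappa_0$ is small enough.

## 3. The naive estimator and its truncation

We treat two estimators together. Each maximizes $F_n(B_x)$ over a subspace $H'$. For the truncated estimator $H'=H_m$ and we put $\beta=\rho$. For the naive estimator $H'=H$ and we put $\beta=R$. Fix $F\in\mathcal F$.

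The variable $V_x$ has $G$-mean $EU+|x|^2$ and variance at most $2+4|x|^2$. By Chebyshev's inequality there is a constant $L\ge1$ with

$$F\{U>L^2\}\le\kappa/8,\qquad F(B_x)\le\kappa/8\quad\text{for }|x|\ge L. \tag{3.1}$$

As $F(B_{\tilde x})\ge\kappa$, it follows that $|\tilde x|<L$.

**LEMMA 3.** *If $y$ is the projection of $\tilde x$ on $H_N$, $N\ge0$, then $|\tilde x-y|^2$ and $F(B_{\tilde x})-F(B_y)$ are at most $C\lambda_{N+1}$.*

PROOF. Since $|y|\le|\tilde x|$, we have $B_{\tilde x}\subset B_{(\tilde x,|y|^2)}$. By (1.3) and (2.5),

$$c|\tilde x-y|^2\le F(B_{\tilde x})-F(B_y)\le C\|\tilde x-y\|\le C\lambda_{N+1}^{1/2}|\tilde x-y|.\qquad∎$$

From now on $y$ is the projection of $\tilde x$ on $H'$. The case $N=0$ gives $|y|\le C\sigma_0$.

The next proof uses chains adapted to the point being approximated, as in Talagrand's treatment of ellipsoids [12]. Stopping at a finite net and counting the remaining sign changes follows Dirksen, Mendelson and Stollenwerk [4].

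**LEMMA 4.** *For $r>0$ let $\gamma=\beta^{3/2}r^{1/2}+\beta r+1/n$. Then*

$$E\sup_{x\in H',\,|x-y|\le r}\big|(F_n-F)(B_x)-(F_n-F)(B_y)\big|\le C\gamma. \tag{3.2}$$

PROOF. Divide the first $m$ coordinates into blocks $2^l\le j<2^{l+1}$. Let $b_l$ be the least positive multiple of $r/(l+1)$ which is at least the norm of block $l$ of $x-y$. It has $l+1$ possible values, and $\sum b_l^2\le6r^2$. Put $b=r^2+2r|y|$, a bound for $\big||x|^2-|y|^2\big|$.

Define $z_k=(x^{(k)},t_k)$ as follows. For $l<k$, block $l$ of $x^{(k)}-y$ is the point nearest to block $l$ of $x-y$ in a fixed $4^{l-k}b_l$-net of the ball of radius $b_l$. The other coordinates of $x^{(k)}-y$ vanish. The number $t_k$ approximates $|x|^2$ within $4^{-k}b$ on a fixed grid of that mesh, with $t_0=|y|^2$. Thus $z_0=y$.

The net in block $l$ needs at most $(3\cdot4^{k-l})^{2^l}$ points, so $z_k$ takes at most $\exp(C2^k)$ values. By (2.1) the coordinates beyond $m$ contribute at most $2\gamma$ to $\Delta(z_k,x)$. Hence

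$$\Delta(z_k,x)\le e_k+2\gamma,\qquad e_k=\sum_l\sigma_lb_l\min(1,4^{l-k})+4^{-k}b.$$

Hölder's inequality, (2.2), and the bounds $n\rho^2\ge1$ and $n\rho^3\ge\sigma_0$ give

$$\sum_{k\ge0}(2^ke_k/n)^{1/2}\le C\sum_lw_l^{3/4}b_l^{1/2}+C(b/n)^{1/2}\le C\gamma. \tag{3.3}$$

By Bernstein's inequality, (2.5) and a union bound, there is a random variable $\Theta$ with $E\Theta\le C$ such that, for all $x$ and $k$,

$$\big|(F_n-F)(B_{z_{k+1}})-(F_n-F)(B_{z_k})\big|\le\Theta\big\{(2^k\Delta(z_k,z_{k+1})/n)^{1/2}+2^k/n\big\}.$$

Stop at the index $p$ with $2^p\le n\gamma<2^{p+1}$. By (3.3) the links up to $z_p$ contribute at most $C\Theta\gamma$, and $\Delta(z_p,x)\le C\gamma$. In view of (2.5), it remains to show that $EN\le Cn\gamma$, where $N$ is the largest number of observations in any of the sets $B_x\triangle B_{z_p}$.

Let $A$ be diagonal, with entries $\min(r,\gamma\lambda_j^{-1/2})$ on $H'$ and zero elsewhere. Put $\alpha_j=\lambda_jA_{jj}^2/\gamma^2\le1$. For $j\le m$, monotonicity in (1.4) gives $\lambda_j\le n^2\rho^6/j^2$. These coordinates therefore contribute at most $2nr\rho^3/\gamma\le2n\gamma$ to $\sum\alpha_j$. If $H'=H$, the others contribute at most $nr^2\mu^2/\gamma^2\le n\gamma$. Thus $\sum\alpha_j\le3n\gamma$.

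Since $|x-x^{(p)}|\le Cr$ and $\|x-x^{(p)}\|\le C\gamma$, we can write $x-x^{(p)}=Av$ with $|v|\le C$. Suppose $N\ge k$. Then for some value $z$ of $z_p$, some set $I$ of $k$ indices and some signs, the vector $Z=\gamma^{-1}A\sum_{i\in I}\pm X_i$ satisfies

$$\sum_{i\in I}|V_z(X_i)|/\gamma\le C|Z|+Ck\le|Z|^2/(4k)+C'k. \tag{3.4}$$

Fix $z$, $I$ and the signs. Let $\xi$ have independent standard normal coordinates, and use
$$e^{|Z|^2/(4k)}=E_\xi\exp\{\langle\xi,Z\rangle/\sqrt{2k}\},$$
first for finitely many coordinates and then by monotone convergence. Markov's inequality, $F\le2G$ and (2.4) bound the probability of (3.4) by

$$(C\gamma)^kE_\xi\exp\Big(\frac14\sum\alpha_j\xi_j^2\Big)\le(C\gamma)^ke^{3n\gamma}.$$

Summing over the choices gives $P\{N\ge k\}\le e^{Cn\gamma}(Cn\gamma/k)^k$. Since $n\gamma\ge1$, this yields $EN\le Cn\gamma$. ∎

**THEOREM 1.** *Assume (1.2), and let $F\in\mathcal F$ and $t\ge1$. With probability at least $1-C(t^{-1}+\rho)$, every maximizer of $F_n(B_x)$ over $H_m$ lies within $t\rho$ of $\tilde x$. With probability at least $1-C(t^{-1}+R)$, every maximizer over $H$ lies within $tR$ of $\tilde x$.*

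PROOF. We may suppose $t$ large and $\beta$ small. If $|x|\le L$ and $|x-\tilde x|>t\beta$, then lemma 3 and (1.3) give $|x-y|>t\beta/2$ and $F(B_y)-F(B_x)\ge c|x-y|^2$. By lemma 4, the probability of such a maximizer in the shell $r/2<|x-y|\le r$ is at most $C\beta/r$ for $r\ge\beta$. Summing over $r=2^it\beta$, $i\ge0$, gives $C/t$.

If $|x|>L$, put $\theta=L/|x|$. The identity
$$V_{\theta x}=\theta V_x+(1-\theta)(U-\theta|x|^2)$$
shows that $B_x\subset B_{\theta x}\cup\{U>L^2\}$. Both sets on the right have $F$-measure at most $\kappa/8$, while $F(B_y)\ge\kappa/2$. Lemma 4 with $r=2L$, together with Chebyshev's inequality for $F_n\{U>L^2\}$, bounds the probability of such a maximizer by $C\beta$. ∎

## 4. A lower bound for all estimators

In this section we construct distributions $F_s\in\mathcal F$, indexed by vectors of signs, whose modes cannot be recovered. We choose a large $M$, then a large $K$, then a small $\theta$, all depending only on $\eta$. The constants $c,C$ do not depend on any of these until it has been fixed.

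Let $\mathcal K$ consist of $0$ and those $k\ge2$ with $2^k\le m$ and $\sigma_{k-1}\le16\sigma_k$. An omitted $k\ge2$ with $2^k\le m$ has $w_k<w_{k-1}/4$, and $w_1\le2w_0$. So (2.2) gives $\sum_{\mathcal K}w_k\ge\rho^2/4$. Block indices below range over $\mathcal K$.

Let $I_k$ be the set of odd integers in $(2^{k-1},2^k]$. Its size $N_k$ lies between $2^{k-2}$ and $2^k$. Put $r_k=\theta w_k^{1/2}$. For signs $s_j$ define $h=h(s)$ by

$$h_j=s_jr_kN_k^{-1/2}\qquad(j\in I_k),$$

with all other coordinates zero. The ratio $r_k/\sigma_k=\theta(2^k/(n\sigma_k^2))^{1/3}$ is at most $\theta$ and grows by a factor of at least $2^{1/3}$ from each block to the next. Therefore

$$\sum_kr_k/\sigma_k\le5\theta,\qquad \theta\rho/2\le|h|\le5\theta. \tag{4.1}$$

For $j\in I_k$, the variable $\xi_j=X_j/\sigma_k$ is centered normal with variance in $[1,256]$. Let $\Omega$ be the part of $\Omega_0$ on which

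$$\sum_{I_k}\xi_j^4\le C_1N_k\ \text{ for all }k,\qquad \sum_{I_k}\xi_j^2\ge N_k/2\ \text{ for }k\ge k_1. \tag{4.2}$$

By Chebyshev's inequality we can choose $C_1$ and $k_1$ so that $G(\Omega)\ge c$. Define

$$d\nu=c_0\,1_\Omega\,1\{|U|\le c_0\}\,f(U|Y)^{-1}\,dG. \tag{4.3}$$

Then $\nu\le G$. The image of $\nu$ under $(U,Y)$ is the product of $c_0\,du$ on $[-c_0,c_0]$ with the law of $Y$ restricted to $\Omega$. Moreover $\nu$ is invariant under changes of sign of coordinates.

Put

$$\tau_k=\sigma_kr_k,\qquad \delta_k=\tau_k/M,\qquad \psi_k=1_{[-\delta_k,0]}-1_{(0,\delta_k]}.$$

Adding a multiple of $\psi_k(V_h)\nu$ to $G$ moves mass inward across the boundary of $B_h$. On $\Omega$, (4.2) and $N_k^{1/2}\sigma_k^2\le1$ give

$$|\langle X,h(s)\rangle|\le C\sum_kN_k^{1/2}\sigma_kr_k\le C\theta\qquad\text{for every }s.$$

For small $\theta$, every $\psi_k(V_{h(s)})$ thus vanishes on $\Omega\cap\{|U|>c_0\}$. In integrals of these functions against $\nu$ we may let $u$ range over the whole line.

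Now comes the correction. Let $T_k$ be the usual noise operator on functions of $s$: it averages over independent reversals, each with probability $1/4$, of the signs in $I_k$. Choose $k_0\ge k_1$ with $2^{k_0-2}\ge M^4$. For $k<k_0$ put $\phi_{k,s}=\psi_k(V_{h(s)})$. For $k\ge k_0$ put

$$\phi_{k,s}=(1-T_k)(1-2T_k)(1-4T_k)\,\psi_k(V_{h(s)}). \tag{4.4}$$

This operator multiplies a monomial of degree $q$ in the signs of $I_k$ by

$$\ell(q)=(1-2^{-q})(1-2^{1-q})(1-2^{2-q})\in[0,1],$$

and so removes the degrees $0$, $1$ and $2$. Finally let

$$\epsilon_k=Kr_k/\sigma_k,\qquad \phi_s=\sum_k\epsilon_k\phi_{k,s},\qquad dF_s=dG+\phi_s\,d\nu. \tag{4.5}$$

We have $\int\phi_s\,d\nu=0$ and $|\phi_{k,s}|\le30$, so $|\phi_s|\le150K\theta$. For small $\theta$, $F_s$ is a probability distribution between $G/2$ and $3G/2$.

We first show that the correction does not displace the maximum.

**LEMMA 5.** *For a suitable $M$, all $k$, $s$ and $x\in H$, and $h=h(s)$,*

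$$\int\phi_{k,s}(1_{B_h}-1_{B_x})\,d\nu\ge c\min\{\Delta(x,h),\delta_k\}. \tag{4.6}$$

PROOF. Write $\Delta=\Delta(x,h)$. With $\psi_k(V_h)$ in place of $\phi_{k,s}$, the integral is the $\nu$-measure of $\{|V_h|\le\delta_k\}\cap(B_h\triangle B_x)$.

Write $V_x-V_h=D'+D''$, where $D'$ is a function of $Y$ and $D''$ is linear in the even coordinates. Suppose $D'\ge0$ on at least half of $\Omega$. For $\delta\le\delta_k$, the product form and symmetry of $\nu$ give

$$\nu\{-\delta\le V_h\le0,\ D'\ge0,\ D''\ge0\}\ge c_0G(\Omega)\delta/4.$$

By (2.6), the part of this set where $V_x-V_h\le\delta$ has measure at most $C\delta^2/\Delta$. The rest lies in $B_h\setminus B_x$. If instead $D'\le0$ on at least half of $\Omega$, use $0<V_h\le\delta$ and reverse the signs, obtaining a subset of $B_x\setminus B_h$. Taking $\delta=\min(c'\Delta,\delta_k)$ with $c'$ small proves (4.6) for the uncorrected function.

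For $k\ge k_0$ the correction is $\chi=(-7T_k+14T_k^2-8T_k^3)\psi_k(V_h)$. Fix $Y$ in $\Omega$. For $i=1,2,3$, the function $T_k^i\psi_k(V_h)$ has the form $E\psi_k(u+b+W)$. Here $b$ does not depend on $u$, and $W$ is a sum of independent centered terms bounded by $4\tau_kN_k^{-1/2}|\xi_j|$, $j\in I_k$. By (4.2) the variance of $W$ lies between $c\tau_k^2$ and $C\tau_k^2$. The Berry–Esseen theorem places its distribution function within $CN_k^{-1/2}\le CM^{-2}$ of the corresponding normal one.

If $W$ were normal, the expectation would be at most $C\delta_k^2/\tau_k^2=CM^{-2}$ in absolute value, because $\int\psi_k=0$. Since $\psi_k$ is a difference of two indicators of intervals, we get $|E\psi_k(u+b+W)|\le CM^{-2}$. Splitting the integral at $|u+b|=2M^{1/2}\tau_k$ then gives

$$\int|E\psi_k(u+b+W)|\,du\le CM^{-3/2}\tau_k+2\delta_kP\{|W|>M^{1/2}\tau_k\}\le CM^{-1/2}\delta_k.$$

By these two bounds and (2.5), $\chi$ changes the integral in (4.6) by at most $C\min(M^{-2}\Delta,M^{-1/2}\delta_k)$. A large $M$ finishes the proof. ∎

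**LEMMA 6.** *For suitable $K$ and $\kappa_0$ and all small $\theta$, $F_s$ belongs to $\mathcal F$ and has mode $h(s)$.*

PROOF. Let $d_k$ be the norm of the restriction of $x-h$ to $I_k$, and put $D=\sum_kr_k\min(d_k,r_k)$. Since $\Delta(x,h)\ge\sigma_kd_k$, lemma 5 gives

$$F_s(B_h)-F_s(B_x)\ge G(B_h)-G(B_x)+cKD.$$

Let $y$ agree with $x$ on the blocks with $d_k\le r_k$ and vanish elsewhere. Then

$$|y|\le2|h|,\qquad |y-h|^2\le D,\qquad \sum_j|h_j^2-y_j^2|\le3D.$$

As $y$ and $x-y$ have disjoint supports, (2.7) and (2.8) give

$$F_s(B_h)-F_s(B_x)\ge c\min(|x-y|^2,1)+(cK-C)D.$$

Choose $K$ with $cK-C\ge1$. Since $|x-h|^2\le2|x-y|^2+2D$, we obtain (1.3). ∎

We next bound the inner products of the perturbations. The removal of three degrees enters through the following inequality.

**LEMMA 7.** *Let $J$ be a random subset of $\{1,\dots,N\}$ which contains each $j$ independently with probability $p_j$. Put $q_j=p_j(1-p_j)$, $W=\sum q_j$ and $Q=\sum p_j^2$. If $0<Q\le CW^2/N$, then for all signs $t_j$ and for $e=1,2$,*

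$$\Big|E\Big\{\ell(|J|)^e\prod_{j\in J}t_j\Big\}\Big|\le C'\Big(\Big|\sum_j\frac{t_jq_j}{W}\Big|^3+N^{-3/2}\Big). \tag{4.7}$$

PROOF. Put $S=\sum t_jq_j$. The left side is at most $1$, so we may assume $|S|\le W/2$. Let $\Gamma(z)=\prod_j(1-p_j+zt_jp_j)$. The expectation in (4.7) is a fixed linear combination of the values $\Gamma(2^{-i})$, $0\le i\le6$, and this combination annihilates polynomials of degree at most two. Its absolute value is therefore at most $C\max_{[0,1]}|\Gamma'''|$.

For $z\in[0,1]$ let $y_j=1-p_j+zt_jp_j$. Then $|y_j|\le1$, and $|y_j|\le1-q_j$ when $t_j=-1$. Thus $\sum(1-y_j^2)\ge(W-S)/2\ge W/4$. Also $\sum y_jt_jp_j=S+zQ$. For complex $v$, the inequality $x\le e^{x-1}$ applied to each squared modulus gives

$$|\Gamma(z+v)|^2\le\exp\{-W/4+2|v|(|S|+Q)+|v|^2Q\}.$$

Cauchy's estimate on the circle $|v|=(|S|+Q+Q^{1/2})^{-1}$ now yields

$$|\Gamma'''(z)|\le C(|S|+Q+Q^{1/2})^3e^{-W/8}\le C\big(|S|/W+N^{-1/2}\big)^3(W+W^2)^3e^{-W/8}.$$

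The product of the last two factors is bounded. ∎

Put $\zeta=K^2\theta^3/M$, so that $n\epsilon_k^2\delta_k=\zeta2^k$.

**LEMMA 8.** *Let $s$ and $s'$ have the same prescribed signs on one block $I_p$, and let all their other signs be independent and uniform. For small $\theta$,*

$$E\exp\Big(n\int\phi_s\phi_{s'}\,d\nu\Big)\le\exp(C\zeta2^p). \tag{4.8}$$

PROOF. For fixed $Y$, the Fourier transform in $u$ of $\psi_k(V_{h(s)})$ is

$$\hat\psi_k(\omega)e^{-i\omega|h|^2}\prod_j\{\cos(2\omega|h_j|X_j)+is_j\sin(2\omega|h_j|X_j)\}.$$

Expand the product in monomials in $s$. Since $\Omega$ depends only on the absolute values of the coordinates, averaging over the signs of the $X_j$ makes the coefficients of different monomials orthogonal. Put $t_j=s_js_j'$. Parseval's identity gives

$$\int\phi_{k,s}\phi_{l,s'}\,d\nu=\frac{c_0}{2\pi}\int\hat\psi_k\overline{\hat\psi_l}\;E_Y\Big[1_\Omega\,E_J\Big\{\ell_k(J)\ell_l(J)\prod_{j\in J}t_j\Big\}\Big]d\omega. \tag{4.9}$$

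Here $J$ contains each $j$ independently with probability $p_j=\sin^2(2\omega|h_j|X_j)$. The multiplier $\ell_k(J)$ is $\ell(|J\cap I_k|)$ for $k\ge k_0$, and $1$ otherwise.

The inner expectation factors over the blocks, and every factor has modulus at most $1$. For $k\le l$ we retain only the factor of block $l$. The weights satisfy

$$n\sum_{k\le l}\epsilon_k\epsilon_l\int|\hat\psi_k\hat\psi_l|\,d\omega\le C\zeta\sum_{k\le l}2^{(k+l)/2}\le C\zeta2^l.$$

The terms with $k>l$ are symmetric. Consequently

$$n\int\phi_s\phi_{s'}\,d\nu\le C\zeta\sum_l2^lZ_l, \tag{4.10}$$

where $Z_l\in[0,1]$ is a weighted average, over $k$, $\omega$ and $Y$, of $1_\Omega$ times the modulus of the retained factor. It depends only on the $t_j$ with $j\in I_l$.

Let $l\ge k_0$ and $\omega\ne0$. On $I_l$ we have $p_j=\sin^2(\alpha\xi_j)$ and $q_j=\frac14\sin^2(2\alpha\xi_j)$, where $\alpha=2\omega\tau_lN_l^{-1/2}$. By (4.2), $Q\le CN_l\min(\alpha^4,1)$ on $\Omega$. As $\xi_j$ is normal with variance in $[1,256]$, each $q_j$ exceeds $c\min(\alpha^2,1)$ with probability at least $1/2$. By Hoeffding's inequality, $W\ge cN_l\min(\alpha^2,1)$ outside an event of probability $e^{-N_l/8}$. So lemma 7 applies on $\Omega$ outside that event, and

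$$Z_l\le C2^{-3l/2}+C\int|\langle t,v\rangle|^3\,\pi_l(dv). \tag{4.11}$$

Here $\pi_l$ is a probability measure, not depending on $t$, on vectors supported in $I_l$ with $\sum|v_j|\le1$ and $\sum v_j^2\le C2^{-l}$.

For uniform signs, $S=\langle t,v\rangle$ satisfies $|S|\le1$ and $P\{|S|>x\}\le2\exp(-c2^lx^2)$. Thus for small $\zeta$,

$$E\exp(C\zeta2^l|S|^3)\le1+C\zeta2^lE\{|S|^3\exp(C\zeta2^lS^2)\}\le1+C'\zeta2^{-l/2}.$$

By Jensen's inequality, $E\exp(C\zeta2^lZ_l)\le\exp(C'\zeta2^{-l/2})$ for $l\ne p$, $l\ge k_0$. The same bound holds for the boundedly many $l<k_0$, because $Z_l\le1$. The blocks are independent, $\sum2^{-l/2}$ converges, and $Z_p\le1$. So (4.10) gives (4.8). ∎

The use of a second moment to hide a signal with many levels is familiar from the detection of a path in a tree [1]. The advantage of a cubic dependence on the overlap is familiar from the detection of a rank one tensor [9].

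It remains to pass from (4.8) to estimation, which we do by a form of Assouad's argument (see [13]). Let $F_s^*$ equal $(1+\phi_s)\nu$ on $H$ and put the remaining mass $1-\nu(H)$ at an extra point. Let $F^*$ be the same law with $\phi_s=0$. Replacing the extra point by a draw from the normalized measure $G-\nu$ turns $F_s^*$ into $F_s$. It therefore suffices to treat randomized estimators based on $n$ observations from $F_s^*$.

Give $s$ the uniform distribution. Conditionally on the signs in $I_p$, the likelihood ratio of the sample with respect to $(F^*)^n$ has second moment

$$E\Big(1+\int\phi_s\phi_{s'}\,d\nu\Big)^n\le\exp(C\zeta2^p).$$

The corresponding Kullback–Leibler divergence is then at most $C\zeta2^p$. So is the mutual information between the sample and the signs in $I_p$. As the signs are independent, their individual mutual informations $\iota_j$ with the sample satisfy $\sum_{j\in I_p}\iota_j\le C\zeta N_p$ (see [3] for these standard facts). By Pinsker's inequality, any guess of $s_j$ is wrong with probability at least $\frac12-(\iota_j/2)^{1/2}$. Fix $\theta$ so small that the average of this bound over each block is at least $1/4$.

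Given an estimator $x^*$, guess $s_j$ by the sign of $x_j^*$. Let $\Lambda$ be the sum of $h_j^2$ over the wrong guesses. Then

$$\Lambda\le|x^*-h|^2,\qquad \Lambda\le|h|^2,\qquad E\Lambda\ge|h|^2/4.$$

Hence $P\{|x^*-h|^2\ge|h|^2/8\}\ge1/8$. With (4.1) and lemma 6, this establishes the main result.

**THEOREM 2.** *Assume (1.2). There are $\kappa_0,c>0$, depending only on $\eta$, such that for $0<\kappa\le\kappa_0$ every estimator $x^*$ based on $n$ observations satisfies*

$$\sup_{F\in\mathcal F}P_F\Big\{|x^*-\tilde x|^2\ge c\,n^{-2/3}\sum_{j:\,n\lambda_j\ge j}(\lambda_j/j)^{1/3}\Big\}\ge\frac18. \tag{4.12}$$

## 5. Miscellaneous remarks

We first show that the extra term $\mu$ in theorem 1 cannot be removed for the naive estimator. A ball can use the coordinates beyond $m$ to capture individual observations lying just outside it. A similar effect for random hyperplanes is exhibited in [4].

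**THEOREM 3.** *Assume (1.2) and $0<\kappa\le\kappa_0$. There is $c>0$ such that, if $R\le c$, every version $\hat x$ of the naive estimator satisfies*

$$\sup_{F\in\mathcal F}P_F\{|\hat x-\tilde x|\ge cR\}\ge c. \tag{5.1}$$

*If also $\mu\ge\rho^2$, the inequality holds at $F=G$.*

PROOF. If $\mu<\rho^2$, use theorem 2. Otherwise let $F=G$. Then $\lambda_{m+1}\le2\mu$. Since $\lambda_j^2\le(\lambda_j/j)^{1/3}$, we have
$$1=\sum\lambda_j^2\le n^{2/3}\mu+2n\mu^3.$$
Hence $\mu\ge n^{-2/3}/2$, and both $n$ and $n\mu$ are large when $R$ is small.

Let $Z_i$ be the projection of $X_i$ on the odd coordinates beyond $m$. Then $\tau=E|Z_i|^2\ge(n\mu^2-2\mu)/2\ge n\mu^2/4$. With new constants $K$ large and $\theta$ small, put

$$\delta=\theta\mu,\qquad t=K\delta/\tau\le\tfrac12,\qquad S=\{i:0<U(X_i)\le\delta\},\qquad h=t\sum_{i\in S}Z_i.$$

Let $h_{-i}$ be this sum with observation $i$ omitted. It is independent of $X_i$. Sign symmetry removes the cross terms in its second moment, so lemma 1 gives

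$$E|h_{-i}|^2\le Ct^2n\delta\tau\le CK^2\theta^2\delta,\qquad E\|h_{-i}\|^2\le2\mu E|h_{-i}|^2\le CK^2\theta\delta^2. \tag{5.2}$$

If $X_i\in B_0$, then $h=h_{-i}$. Thus (2.5) gives $P\{X_i\in B_0\setminus B_h\}\le CK^2\theta^{1/2}\delta$. If $i\in S$, then

$$V_h(X_i)\le\delta-t|Z_i|^2+2|\langle Z_i,h_{-i}\rangle|+2|h_{-i}|^2. \tag{5.3}$$

Now
$$P\{t|Z_i|^2<2\delta\}\le e^2E\exp(-K|Z_i|^2/\tau)\le e^2(1+2K)^{-1/2}.$$
Choose $K$ to make this at most $G(\Omega_0)/3$. For small $\theta$, (5.2) shows that the sum of the last two terms of (5.3) exceeds $\delta$ with probability at most $G(\Omega_0)/3$. These events depend only on the odd part of $X_i$ and on the other observations. Given those variables, $i\in S$ has probability at least $c_0\delta$ on $\Omega_0$. Therefore $P\{X_i\in B_h\setminus B_0\}\ge c_0G(\Omega_0)\delta/3$.

Fix $\theta$ so small that this gain is at least twice the loss. Then $D=F_n(B_h)-F_n(B_0)$ satisfies $ED\ge c\mu$. Also $D\le|S|/n$ and $E(|S|/n)^2\le C\mu^2$. By the Cauchy–Schwarz inequality, $P\{D\ge c_1\mu\}\ge c_1$ for some $c_1>0$.

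On the other hand, $G(B_x)\le G(B_0)$ and $R^2\le2\mu$. So lemma 4 gives, for $\epsilon\le1$,

$$E\sup_{|x|\le\epsilon R}\{F_n(B_x)-F_n(B_0)\}\le C\mu\{\epsilon^{1/2}+(n\mu)^{-1}\}.$$

For small $\epsilon$ and $R$, Markov's inequality shows that, with probability at least $c_1/2$, the ball $B_h$ contains more observations than every ball centered within $\epsilon R$ of $0$. ∎

Now fix $a$ and an infinite-dimensional $G$, and let $n\to\infty$. Then $m\to\infty$, and $n^{2/3}\rho^2$ increases to the sum (1.6). Theorems 1 and 2 therefore give the criterion announced in the introduction. When the series converges, truncation is unnecessary. Indeed $\lambda_j=O(j^{-2})$, so $\sum_{j>m}\lambda_j=O(\lambda_{m+1}^{1/2})=O(n^{-1/3})$ and $R=O(n^{-1/3})$.

If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, then $m\asymp n^{1/(\alpha+1)}$ and $\mu\asymp m/n\le\rho^2$. The naive estimator then has the minimax rate, which is

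$$\rho\asymp\begin{cases}n^{-1/3},&\alpha>2,\\ n^{-1/3}(\log n)^{1/2},&\alpha=2,\\ n^{-\alpha/(2\alpha+2)},&1<\alpha<2.\end{cases} \tag{5.4}$$

The Wiener process and the Brownian bridge in $L^2[0,1]$ have $\alpha=2$. The third case produces every exponent between $1/4$ and $1/3$, and nothing slower occurs for fixed $G$. For $j\lambda_j\to0$ gives $m=o(n^{1/2})$ and $\rho^2=O(n^{-2/3}m^{1/3})$, while $\mu=o(n^{-1/2})$. Hence $R=o(n^{-1/4})$.

Since the constants are uniform, the theorems also apply in growing dimension. Let $G$ be standard normal in $\mathbb R^d$, $d\ge6$, with $a^2=d$. Rescale by $d^{-1/4}$ to obtain (1.2) with an absolute $\eta$, and define $\mathcal F$ in those units. In the original units, the minimax rate for $n\ge d^{1/2}$ is $\min(1,d^{1/2}n^{-1/3})$. The naive estimator attains it for $n\ge d^{3/2}$. For $Cd^{1/2}\le n\le d^{3/2}$ its worst-case rate is instead $(d^{3/2}/n)^{1/4}$.

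We close with the limits of these results. The class $\mathcal F$ bounds $dF/dG$ but does not require it to be smooth, and the densities of section 4 have jumps. Theorem 2 does not exclude faster rates on smaller classes; for a Gaussian translation family the sample mean converges at rate $n^{-1/2}$. The truncated estimator uses knowledge of $G$, although the naive estimator does not. We have found rates only, and no sharp constants or limit distributions.
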